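# Revisiting Model Inversion: A Sharp Tradeoff With Accuracy and Its Connection to Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Model inversion attacks use a published model to infer secrets about the population it was trained on. Wu et al. (2015) found that these attacks improve as differentially private regression becomes more accurate, and argued from an assumed monotonicity that this is unavoidable. We determine how much inversion accuracy really forces.

Given the attacker's prior, a regression model from any class of pseudo-dimension $d$ can be replaced by one that nearly agrees with it outside an $\alpha$ fraction of inputs, and that hides about an $\alpha/d$ fraction of the min-entropy of every long secret. The tradeoff is sharp, including its constant. For each integer $k\ge1$, hiding a $1/(kd+1)$ fraction is always possible when $\alpha>1/(k+1)$, and is impossible for linear regression when $\alpha<1/(k+1)$.

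We then show that resistance to inversion characterizes private learnability. A class of classifiers can hide a fixed fraction at every accuracy if and only if it is learnable with approximate differential privacy. It can resist unrestricted background knowledge if and only if it is learnable with pure differential privacy.

## 1 Introduction

A model trained on sensitive data can disclose facts about people who never appeared in its training set. Fredrikson et al. [12] used a dosing model to infer patients' genetic markers, and later work recovered recognizable faces from a classifier and a name [11, 24]. Such attacks are called *model inversion* (MI). Differential privacy (DP) limits the influence of each training record, which does not by itself rule them out.

This paper begins from an observation of Wu, Fredrikson, Wu, Jha and Naughton [22]. They made private linear regression much more accurate and found that inversion became more effective. They argued that the effect is general, but their argument assumes the key point, that attacks improve as generalization error falls. They also described MI and DP as essentially orthogonal. Two questions remain. How much inversion does accuracy force, if the learner may publish any function? And does the answer have anything to do with DP?

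We answer both. Consider a secret that can be guessed in advance with probability $2^{-H}$, such as an image or a genomic sequence. A published model *retains* a fraction $\rho$ of the secret if the best guess from the model succeeds with probability about $2^{-\rho H}$, for large $H$.

Existing theory gives little reason to expect that any fraction can be retained. Even for thresholds on a line, private learning is impossible [2], and an accurate model may have to carry unboundedly many bits about the population [10]. A general defense therefore cannot work by bounding the information released. Ours merges the trained model with many decoy models into one function that is accurate for all of them, so that the attacker cannot tell which is real.

Our contributions are the following.

- **A sharp tradeoff.** Every class of pseudo-dimension $d$ retains a fraction $1/(kd+1)$ at any error above $1/(k+1)$. For linear regression, no learner achieves this below that error, however much data it has. The optimal worst-case fraction is thus $(1+O(\alpha))\,\alpha/d$ as the error $\alpha$ tends to zero.
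- **Learnability suffices.** Inversion of sufficiently long secrets can be prevented at every accuracy if and only if the class is learnable.
- **Approximate DP.** For classifiers, the retained fraction stays bounded away from zero as $\alpha\to0$ if and only if the class is learnable with approximate DP. For Littlestone dimension $\ell$, the optimal worst-case fraction is exactly $1/\ell$.
- **Pure DP.** Attackers with unrestricted background knowledge can be resisted if and only if the class is learnable with pure DP.

The results are information-theoretic, and the general defense is not claimed to be efficient. It uses the attacker's prior and assumes that the attacker's further knowledge says a bounded amount about the model. Our last result shows that a restriction of this kind is necessary. We do not protect very short secrets, such as a single genetic marker. No method can do so in general, since the secret may be which of two very different models is correct.

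Section 2 gives background and definitions. Section 3 establishes the tradeoff, and Section 4 the connection with DP. Section 5 gives applications, Section 6 reviews related work, and Section 7 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Learning Theory

Let $\mathcal C$ be a class of functions $\mathcal X\to[0,1]$. Its *pseudo-dimension* is the VC dimension of the sets $\{(x,y):c(x)>y\}$ for $c\in\mathcal C$. Our main example is linear regression with $d$ coefficients and an offset feature:
$$\mathrm{LIN}_d=\big\{(u,t)\in\mathbb R^d\times\mathbb R\ \mapsto\ \mathrm{clip}_{[0,1]}(\langle w,u\rangle-t)\ :\ w\in\mathbb R^d\big\}.$$
This class and the halfspaces $\mathbf 1[\langle w,u\rangle\ge t]$ both have pseudo-dimension $d$.

Points $x_1,\dots,x_m$ are *shattered with margin $s$* if there are numbers $y_i$ such that, for every $\sigma\in\{\pm1\}^m$, some $c\in\mathcal C$ has $\sigma_i(c(x_i)-y_i)\ge s$ for all $i$. We call $\mathcal C$ *learnable* if such sets have bounded size for each $s>0$. This is the standard characterization of agnostic learnability [1, 4].

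Let $M(\theta)$ be the least number such that, for every finitely supported distribution $\nu$, some $M(\theta)$ members of $\mathcal C$ form a $\theta$-cover of $\mathcal C$ in $L_1(\nu)$.

**Theorem 1** ([14, 20]). *If $\mathcal C$ is learnable, then $M(\theta)<\infty$ for all $\theta>0$. If $\mathcal C$ has pseudo-dimension $d\ge1$, then $M(\theta)\le e(d+1)(2e/\theta)^d\le(30/\theta)^d$ for $0<\theta\le1$.*

A class is *binary* if its functions take values in $\{0,1\}$. A *mistake tree* for it is a complete binary tree whose internal nodes are inputs, such that every root-to-leaf path, read as a sequence of labels, agrees with some $c\in\mathcal C$. The *Littlestone dimension* $\mathrm{Ldim}(\mathcal C)$ is the largest depth of a mistake tree. If a class of finite dimension is split in two by the label of one input, at least one part has smaller dimension.

Entropies are in bits, $\log$ is base 2, and $H_2$ is the binary entropy function.

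### 2.2 Differential Privacy

A learner $A$ is $(\varepsilon,\delta)$-DP if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for all events $E$ and all training sets $S,S'$ that differ in one record. Privacy is *pure* if $\delta=0$, and *approximate* if $\delta$ may be positive but negligible in the sample size. Private learning means private PAC learning, with arbitrary functions allowed as outputs.

**Theorem 2** ([2, 6]). *Let $\mathcal C$ be binary.*

1. *$\mathcal C$ is learnable with approximate DP if and only if $\mathrm{Ldim}(\mathcal C)<\infty$.*
2. *Suppose there is a random set $F$ of functions, of bounded size, such that for every $c\in\mathcal C$ and every input distribution, with probability at least $3/4$ some member of $F$ has error at most $1/4$. Then $\mathcal C$ is learnable with pure DP.*

### 2.3 Our Setting

A *world* consists of an input distribution $\mathcal D$, a trained model $C\in\mathcal C$, and possibly other data such as the training set. A *prior* is a distribution over worlds, and represents what is known before anything is published. We write $X$ for a fresh input from $\mathcal D$. Priors and their input distributions are finitely supported, and no bound depends on the support sizes.

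**Definition (Release).** A *release* is a randomized map from worlds to functions $h:\mathcal X\to[0,1]$. It is *$(\alpha,\beta)$-accurate* if $\Pr[\,|h(X)-C(X)|>\beta\,]\le\alpha$.

For binary classes we may round $h$. Any $\beta<1/2$ then gives the usual classification error.

**Definition (Inversion).** An *inversion task* is a pair of finitely valued random variables, jointly distributed with the world: a secret $T$ and background knowledge $V$. The coins of the release are independent of all these variables. The *baseline* of the task is $\max_g\Pr[g(V)=T]$. The *inversion probability* of a release is $\sup_g\Pr[g(h,V)=T]$.

We call $V$ *$\Lambda$-bounded* if some distribution $Q$ satisfies $\Pr[V=v\mid C=c]\le\Lambda Q(v)$ for all $v$ and $c$. A $b$-bit class label, as in the attack of [11], is $2^b$-bounded. So is a $b$-bit response together with any number of features whose distribution is the same in every world, as in the attack of [12].

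**Definition (Retention).** Let $\Gamma_{\mathcal C}(\alpha,\beta,\kappa)$ be the supremum, over priors and tasks with no background and baseline at most $\kappa$, of the infimum inversion probability of $(\alpha,\beta)$-accurate releases. The *retention* of $\mathcal C$ is
$$\rho_{\mathcal C}(\alpha)=\inf_{\beta>0}\ \liminf_{\kappa\to0}\ \frac{\log\Gamma_{\mathcal C}(\alpha,\beta,\kappa)}{\log\kappa}.$$

The defenses of Theorems 5 and 9 read only $C$, and they publish $C$ unchanged if it lies outside the support of the prior. They therefore need no extra data and preserve any DP guarantee of the training procedure. They do not depend on the secret, and the attacker may see the full description of $h$.

Our attacks apply to releases that read the whole world. Taking $C$ to be the true labeling function, they apply to every learner with any sample size.

We write $\Pi$ for the law of $C$, $\mu_c$ for the law of $X$ given $C=c$, and $\mu_B$ for the law of $X$ given $C\in B$.

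## 3 Model Inversion and Accuracy

This section has three parts.

**Decoys hide all secrets at once.** Section 3.1 bounds inversion when the attacker sees a cell containing the model, together with a list in which the model is mixed with decoys from that cell.

**Decoys can be merged.** Section 3.2 finds a small number of cells for which the list can be merged into one accurate function.

**The resulting tradeoff is optimal.** Section 3.3 gives a matching attack on linear regression.

### 3.1 Hiding a Model Among Decoys

Let $B$ be a set of models that contains $C$. A *decoy list* $(C_1,\dots,C_L)$ is formed by drawing $L-1$ independent models from $\Pi(\cdot\mid B)$ and inserting $C$ at a uniformly random position.

**Lemma 3** (Decoy Lemma). *Fix $B$ with $\Pi(B)>0$, and a task with baseline at most $\kappa$ and $\Lambda$-bounded background. Every attack that sees $V$ and a decoy list of length $L$ satisfies*
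$$\Pr[\text{the attack succeeds and }C\in B]\ \le\ \Pi(B)\,\Lambda\,\frac{1+\ln L}{L}+2\kappa .$$

Thus revealing one of $N$ cells costs only $2N\kappa$. The lemma also covers approximate reconstruction. If a guess counts whenever it is within distance $r$ of the secret, the bound holds with $\kappa$ taken to be the baseline at distance $2r$.

### 3.2 A Defense for Every Learnable Class

A list is not yet a predictor. On input $x$, the published function must decide which listed model to follow, without knowing which one is real. Algorithm 1 lets a model claim the inputs that are much more likely under its own population than under its cell. Unclaimed inputs go to a fixed center of the cell.

> **Algorithm 1: Decoy merging.**
>
> **Input:** The model $C$, the joint law of $(C,X)$, integers $k,L\ge1$, and $\eta,\zeta,\beta\in(0,1)$.
>
> 1. Put $\theta=\zeta\eta\beta/(k^2L)$. Let the partition $\mathcal P_0$ have the single cell $\operatorname{supp}\Pi$, with an arbitrary center in $\mathcal C$.
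> 2. For $i=1,\dots,k$, refine each cell $B_{i-1}\in\mathcal P_{i-1}$ as follows. Let $B_0\supseteq\dots\supseteq B_{i-1}$ be its chain of ancestors. Take a smallest $\theta$-cover of $\mathcal C$ in $L_1\big(\frac1i\sum_{j<i}\mu_{B_j}\big)$. Split $B_{i-1}$ by nearest cover element, and call that element the center $f_B$ of the new cell $B$. The new cells form $\mathcal P_i$.
> 3. Draw $I$ uniformly from $\{0,\dots,k\}$. Let $B$ be the cell of $\mathcal P_I$ that contains $C$, and form a decoy list $(C_1,\dots,C_L)$ in $B$.
> 4. Say that $c$ *claims* $x$ if $\mu_c(x)>(L/\eta)\,\mu_B(x)$. Output $h$, where $h(x)=C_j(x)$ for the first $C_j$ that claims $x$, and $h(x)=f_B(x)$ if none does.

**Lemma 4.** *For each $c\in\operatorname{supp}\Pi$ there is a set $E_c$ with $\mu_c(E_c)\le\zeta$ such that, for every $x\notin E_c$,*
$$\Pr\big[\,|h(x)-c(x)|>\beta\ \big|\ C=c\,\big]\le\frac1{k+1}+\eta .$$

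To see why, follow one input through the stages. While the true model claims it, the input is answered correctly, because decoys rarely claim it too. After the first stage at which the true model does not claim it, the input has enough weight in the later covers for their centers to answer it. Each input is therefore at risk in only one of the $k+1$ stages.

Each stage multiplies the number of cells by about $L^d$. Balancing $1/L$ against $L^{kd}\kappa$ in Lemma 3 gives the main defense.

**Theorem 5.** *Let $\mathcal C$ have pseudo-dimension $d\ge1$. Let $k\ge1$ be an integer and let $\eta,\beta,\kappa\in(0,1)$. For every prior there is a $\big(\frac1{k+1}+2\eta,\ \beta\big)$-accurate release that reads only $C$ and has inversion probability at most*
$$\frac{90\,k^2\Lambda}{\eta^2\beta}\ \kappa^{1/(kd+1)}\ \ln\frac e\kappa ,$$
*simultaneously for all tasks with baseline at most $\kappa$ and $\Lambda$-bounded background.*

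The tolerance $\beta$ and the background bound $\Lambda$ affect only the leading factor. For linear regression, no bound on the coefficients or the features is needed.

### 3.3 A Matching Attack on Linear Regression

The construction above might appear wasteful, since it pays for a complete cover at each stage. In fact its exponent cannot be improved.

**Theorem 6.** *Let $d\ge1$ and $q=\lfloor1/\beta\rfloor\ge2$, and suppose that $a=\alpha+\log6/\log q$ is less than $1$. There are priors on $\mathrm{LIN}_d$, and tasks with no background and arbitrarily small baseline $\kappa$, for which every $(\alpha,\beta)$-accurate release has inversion probability at least*
$$(37d)^{-d}\ \kappa^{\,a/(a+(1-a)d)} .$$
*The same holds for halfspaces with classification error $\alpha\in(0,1/2)$ and $a=H_2(\alpha)$.*

In the hard population, the responses are successive digits of a random projection of the coefficient vector $w$. An accurate model leaves little uncertainty about most projections. A distribution that is spread over many grid points cannot have so many concentrated projections, so the attacker's posterior must have a heavy point.

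The secret in this theorem is $w$ itself. Equivalently, it can be a sensitive trait that the population shares and that is in one-to-one correspondence with $w$.

Letting $\beta\to0$ in Theorem 6, and taking $k=\lfloor1/\alpha\rfloor$ and $\eta$ small in Theorem 5, gives our main result.

**Corollary 7** (Sharp tradeoff). *For $0<\alpha<1$ and every class $\mathcal C$ of pseudo-dimension $d\ge1$,*
$$\rho_{\mathcal C}(\alpha)\ \ge\ \frac1{\lfloor1/\alpha\rfloor\,d+1},\qquad\text{while}\qquad\rho_{\mathrm{LIN}_d}(\alpha)\ \le\ \frac1{(1/\alpha-1)\,d+1}.$$
*In particular, retention $1/(kd+1)$ is achievable for every such class if $\alpha>1/(k+1)$, and is not achievable for $\mathrm{LIN}_d$ if $\alpha<1/(k+1)$.*

For binary classes of VC dimension $d$ and small $\alpha$, the two theorems place the worst-case retention between $\Omega(\alpha/d)$ and $O(\alpha\log(1/\alpha)/d)$. Algorithm 1 needs only finite covers, so it also gives a qualitative characterization.

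**Corollary 8.** *A class $\mathcal C$ is learnable if and only if $\Gamma_{\mathcal C}(\alpha,\beta,\kappa)\to0$ as $\kappa\to0$, for all $\alpha,\beta>0$.*

## 4 Model Inversion and Differential Privacy

Theorem 5 has two limitations. Its retention vanishes as accuracy improves, and it requires bounded background knowledge. For binary classes, each limitation can be removed exactly when the corresponding kind of private learning is possible.

| Guarantee against inversion | Achievable if and only if the class is |
|---|---|
| Positive retention at each accuracy | PAC learnable |
| Retention bounded below over all accuracies | learnable with approximate DP |
| Resistance to unrestricted background knowledge | learnable with pure DP |

### 4.1 Approximate DP and the Cost of Accuracy

**Theorem 9.** *Let $\mathcal C$ be binary and let $\ell\ge1$.*

1. *Suppose $\mathrm{Ldim}(\mathcal C)\le\ell$. For every prior and all $\alpha,\kappa\in(0,1)$, there is a release that reads only $C$ and has $\Pr[h(x)\ne c(x)\mid C=c]\le\alpha$ for all $c$ and $x$. On all tasks with baseline at most $\kappa$ and $\Lambda$-bounded background, its inversion probability is at most*
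$$\frac{6\Lambda}{\alpha}\ \kappa^{1/\ell}\ \ln^2\frac e\kappa .$$
2. *Some class of Littlestone dimension at most $\ell$ has retention exactly $1/\ell$ for all $\alpha\le1/(64\ell)$.*
3. *If $\mathrm{Ldim}(\mathcal C)=\infty$, then $\rho_{\mathcal C}(\alpha)\le H_2(\alpha)$ for all $\alpha\le1/2$.*

*Consequently, by Theorem 2, $\inf_{\alpha>0}\rho_{\mathcal C}(\alpha)>0$ if and only if $\mathcal C$ is learnable with approximate DP.*

The theorem identifies when the effect described in [22] is forced for long secrets. Improving accuracy drives retention to zero exactly for the classes that cannot be learned privately. For a privately learnable class, an $H$-bit secret can be kept exponentially hard to guess even at error $2^{-H/(2\ell)}$.

### 4.2 Pure DP and Background Knowledge

**Theorem 10.** *Let $\mathcal C$ be a binary class on a countable domain.*

1. *If $\mathcal C$ is learnable with pure DP, then for every $\alpha>0$ there is a constant $K$ with the following property. Every prior has a release of error at most $\alpha$ whose inversion probability on every task is at most $K$ times the baseline.*
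2. *Otherwise, for every $\kappa>0$ there are a prior and a task with baseline at most $\kappa$ on which every release of error at most $1/20$ has inversion probability at least $1/2$.*

Part 1 is the familiar group privacy bound, with $K=e^{\varepsilon n}$ for sample size $n$. It weakens as $n$ grows at fixed $\varepsilon$, which is consistent with the experiments of [22]. Part 2 shows that no other technique reaches further, even if the learner knows the task in advance.

## 5 Applications

**Accuracy without trusting the prior.** Theorem 5 measures accuracy on average over the prior. A validation step makes accuracy hold for every population, at the cost of a factor of at most two in the exponent.

**Proposition 11.** *Take any learner whose output $C$ lies in a class of pseudo-dimension $d\ge1$. Fix a prior, parameters as in Theorem 5, and $\delta\in(0,1/2)$. Using $O\big(\eta^{-2}\ln\frac{\ln(e/\kappa)}{\eta\delta}\big)$ additional unlabeled inputs, one can output a function $h$ with the following properties.*

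1. *For every population, with probability at least $1-\delta$,*
$$\Pr_{X\sim\mathcal D}\big[\,|h(X)-C(X)|>\beta\,\big]\le\frac1{k+1}+4\eta .$$
2. *Under the prior, on all tasks with baseline at most $\kappa$ and $\Lambda$-bounded background, the inversion probability is $O_{k,\eta,\beta}\big(\Lambda\,\kappa^{1/(2kd+1)}\ln^2(e/\kappa)\big)$.*

**Bounded linear prediction.** The regression, SVM and logistic models of [22] use scores $\langle w,x\rangle$ with $\|w\|\le R$ and $\|x\|\le1$. Here the form of the output matters greatly.

Let $R=1$, let $w$ be uniform on $e^{\Omega(d)}$ unit vectors at pairwise distance at least $1$, and let the input be $X=w$. Any $\hat w$ in the unit ball whose score is off by less than $1/8$ satisfies $\|\hat w-w\|<1/2$. It therefore reveals the input exactly.

A standard sign sketch, in the spirit of [18], avoids this. Pad $w$ with one coordinate so that $\|w\|=R$, and pad $x$ with a zero. Draw standard Gaussian vectors $g_1,\dots,g_s$ and publish
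$$h(x)=\frac{R\sqrt{\pi/2}}{s}\sum_{j=1}^s\operatorname{sign}(\langle g_j,w\rangle)\,\langle g_j,x\rangle .$$
This is an unbiased estimate of the score, with variance at most $2R^2/s$. Given the vectors $g_j$, there are at most $2^s$ possible outputs. The inversion probability is thus at most $2^s$ times the baseline, in any dimension and with any background.

## 6 Related Work

Model inversion was introduced in [12] and extended in [11]. Following [22], several papers relate the success of attacks to the influence of the sensitive feature [21, 23], to predictive power [24], or to least-squares error [8]. These papers analyze given models or attacks. To our knowledge, the optimal tradeoff over all releases has not been determined before, and no general defense with a guarantee was known for classes that cannot be learned privately.

Comparing success with a prior baseline follows Balle, Cherubin and Hayes [3], who study reconstruction of one training record when the others are known. Our secrets may be shared by the whole population. Dwork and Naor [9] show that suitable background knowledge defeats any sufficiently useful release, and Theorem 10 is a class-by-class result of that kind. Its proof relies on the characterization of Beimel, Nissim and Stemmer [6]. A similar gap between known and unknown distributions occurs for fuzzy extractors [13].

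Other work proves that accurate learners must reveal much information [5, 7, 10]. Theorem 5 is compatible with these bounds, because revealing most of a secret's entropy need not make it guessable. The digit-by-digit construction in Theorems 6 and 9(3) adapts the augmented-index argument of Feldman and Xiao [10]. The example in Theorem 9(2) extends their class of lines.

Several of our tools come from elsewhere. Hiding among decoys is a classical idea, used for example in the fuzzy vault [16]. Combining a VC cover with a bound on a likelihood ratio, as one stage of Algorithm 1 does, is close to the one-way communication protocols of Kremer, Nisan and Ron [18] and of Jain and Zhang [15]. The collision estimate in Theorem 6 is a discrete form of Kaufman's projection argument [17]. The partition in Theorem 9 uses the good sets of Malliaris and Shelah [19].

## 7 Conclusion

For long secrets, accuracy forces a definite amount of inversion. In the worst case, an error of $\alpha$ can hide about an $\alpha/d$ fraction of the secret, and linear regression attains this bound. For classifiers, approximate and pure DP mark exactly where two stronger guarantees become possible.

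Three questions remain open: the logarithmic gap for classification, the exact retention between consecutive values $\alpha=1/(k+1)$, and which priors allow decoy merging to be done efficiently.

## A Proofs

### A.1 Proof of Lemma 3

Condition on $C\in B$, and let $J$ be the position of $C$ in the list. Whatever $J$ is, the list is i.i.d. from $\Pi(\cdot\mid B)$. Hence $J$ is uniform given the list. Write $p(v,t\mid c)=\Pr[V=v,T=t\mid C=c]$. The best attack has success probability
$$\frac1L\sum_v\mathbb E\max_t\sum_{j=1}^Lp(v,t\mid C_j).\tag{1}$$

Fix $v$ with $Q(v)>0$, since other values do not occur. The numbers $p(v,t\mid c)/(\Lambda Q(v))$ sum over $t$ to at most $1$. Independently for each $j$, let $T_j=t$ with probability $p(v,t\mid C_j)/(\Lambda Q(v))$, and let $T_j=\bot$ with the remaining probability. Let $W$ be the largest number of the $T_j$ that share a value other than $\bot$. By Jensen's inequality, the $v$-th expectation in (1) is at most $\Lambda Q(v)\,\mathbb EW$.

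The $T_j$ are i.i.d., and each value other than $\bot$ has probability at most
$$q_v=\frac{\max_t\Pr[V=v,T=t\mid C\in B]}{\Lambda Q(v)}.$$
Let $W_j$ count the indices $j'$ with $T_{j'}=T_j\ne\bot$. Conditioning on $T_j$ gives
$$\mathbb Ee^{W_j}\le e\,\big(1+(e-1)q_v\big)^{L-1}\le e^{1+2Lq_v}.$$
Therefore $\mathbb EW\le\ln\sum_j\mathbb Ee^{W_j}\le1+\ln L+2Lq_v$, and (1) is at most
$$\Lambda\frac{1+\ln L}L+2\sum_v\max_t\Pr[V=v,T=t\mid C\in B]\ \le\ \Lambda\frac{1+\ln L}L+\frac{2\kappa}{\Pi(B)} .$$
Multiplying by $\Pi(B)$ proves the lemma.

For approximate reconstruction, the $T_j$ within distance $r$ of a guess are within distance $2r$ of each other. The same proof applies with $W_j$ and $q_v$ defined by balls of radius $2r$. ∎

### A.2 Proof of Lemma 4

Fix $c$, and let $B_i$ be its cell in $\mathcal P_i$. Let $\tau(x)$ be the least $i\in\{0,\dots,k\}$ with $\mu_c(x)\le(L/\eta)\mu_{B_i}(x)$, and put $\tau(x)=\infty$ if there is none. Define
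$$E_c=\bigcup_{i=1}^k\big\{x:\ \tau(x)<i,\ \ |c(x)-f_{B_i}(x)|>\beta\big\}.$$

Let $\nu_i=\frac1i\sum_{j<i}\mu_{B_j}$. If $\tau(x)<i$, then $\mu_c(x)\le(iL/\eta)\,\nu_i(x)$. By construction $\|c-f_{B_i}\|_{L_1(\nu_i)}\le\theta$. Markov's inequality gives
$$\mu_c(E_c)\le\sum_{i=1}^k\frac{iL}\eta\cdot\frac\theta\beta\le\frac{k^2L\theta}{\eta\beta}=\zeta .$$

Now fix $x\notin E_c$ and a value of $I$, and write $B=B_I$. A decoy $C'$ satisfies $\mathbb E\mu_{C'}(x)=\mu_B(x)$. By Markov's inequality it claims $x$ with probability at most $\eta/L$, and if $\mu_B(x)=0$ it never does. So with probability at least $1-\eta$, no decoy claims $x$. On that event there are two safe cases.

- If $I<\tau(x)$, then $c$ claims $x$, and $h(x)=c(x)$.
- If $I>\tau(x)$, then $h(x)$ is either $c(x)$ or $f_{B_I}(x)$. The latter is within $\beta$ of $c(x)$ because $x\notin E_c$.

The remaining case $I=\tau(x)$ has probability at most $1/(k+1)$. ∎

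### A.3 Proof of Theorem 5

Put $\rho=1/(kd+1)$, $K=30k^2/(\eta^2\beta)$ and $L=\lfloor\kappa^{-\rho}/K\rfloor$. If $L=0$, the claimed bound exceeds $1$ and we release $C$.

Otherwise run Algorithm 1 with $\zeta=\eta$. Lemma 4 gives the accuracy. By Theorem 1, each cover has at most $(KL)^d$ elements, so each partition has at most $(KL)^{kd}\le\kappa^{\rho-1}$ cells.

The output is a function of the stage $I$, the cell and the list. Condition on $I$ and sum Lemma 3 over the cells of $\mathcal P_I$. Since $1/L\le2K\kappa^\rho$ and $L\le1/\kappa$, the inversion probability is at most
$$\Lambda\frac{1+\ln L}L+2\kappa^\rho\ \le\ 3K\Lambda\,\kappa^\rho\ln\frac e\kappa .\qquad∎$$

### A.4 Proof of Theorem 6

**The prior.** First let $d\ge2$. For a large integer $m$, put $N=q^m$ and $G=\lceil N^{1-a+a/d}\rceil$. Let $w$ be uniform on $\{0,\dots,G-1\}^d$. The model $C$ has coefficients $w$, and the secret is $w$. Thus $\kappa=G^{-d}$, and
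$$\kappa^{a/(a+(1-a)d)}\le N^{-a}.\tag{2}$$

To draw an input, choose $\xi$ uniformly from $\{0,\frac1N,\dots,\frac{N-1}N\}^d$ and $j$ uniformly from $\{1,\dots,m\}$. Put $z=\langle w,\xi\rangle/(dG)\in[0,1)$, and let $Z=(z_1,\dots,z_m)$ be its first $m$ digits in base $q$. The input is
$$x_j=\Big(\frac{q^{j-1}\xi}{dG},\ \lfloor q^{j-1}z\rfloor\Big).$$
Then $x_j$ is determined by $(\xi,z_1,\dots,z_{j-1})$, and $\lfloor q\,C(x_j)\rfloor=z_j$. Since $\xi$ belongs to the fresh input, it is independent of $(w,h)$.

**Accuracy forces collisions.** Let $\alpha_j=\Pr[\,|h(x_j)-C(x_j)|>\beta\,]$, so that $\sum_j\alpha_j\le\alpha m$. When the prediction is within $\beta\le1/q$, the digit $z_j$ is within $1$ of $\lfloor q\,h(x_j)\rfloor$. Conditioning on whether this happens gives
$$H(z_j\mid z_1,\dots,z_{j-1},\xi,h)\le1+\log3+\alpha_j\log q .$$
By the chain rule, $H(Z\mid\xi,h)\le a\log N$.

Let $w'$ be an independent draw from the posterior of $w$ given $h$, and let $Z'$ be its digits for the same $\xi$. A distribution of entropy $H$ has collision probability at least $2^{-H}$. Jensen's inequality therefore gives
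$$\Pr[Z=Z']\ge2^{-H(Z\mid\xi,h)}\ge N^{-a}.\tag{3}$$

**Collisions force a heavy point.** Fix $w\ne w'$ and let $r=\|w-w'\|_\infty$, so that $1\le r\le G$. If $Z=Z'$, then $|\langle w-w',\xi\rangle|<dG/N$. Fix all coordinates of $\xi$ except one at which $w$ and $w'$ differ by $r$. The remaining coordinate must lie in an interval of length $2dG/(Nr)$. This interval contains at most $2dG/r+1\le3dG/r$ of its $N$ possible values. Hence
$$\Pr_\xi[Z=Z']\le\frac{3dG}{Nr}.$$

Fix $h$. Let $P$ be the posterior, and let $p$ be its largest point mass. For every $w$ and $t>0$, the set $\{w':0<\|w-w'\|_\infty\le t\}$ has at most $(3t)^d$ points. Therefore
$$\sum_{w'\ne w}\frac{P(w')}{\|w-w'\|_\infty}\le\int_0^\infty\frac{\min\{1,p(3t)^d\}}{t^2}\,dt=\frac{3d}{d-1}\,p^{1/d}\le6p^{1/d}.$$

The attack that guesses the posterior mode succeeds with probability $\gamma=\mathbb Ep$. We also have $\Pr[w=w']\le\gamma$ and $\mathbb Ep^{1/d}\le\gamma^{1/d}$. Combining these bounds with (3),
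$$N^{-a}\le\gamma+\frac{18dG}N\,\gamma^{1/d}.$$
Put $y=\gamma N^a$. Since $G\le2N^{1-a+a/d}$, we obtain $1\le y+36d\,y^{1/d}$. If $y\le1$, then $y\le y^{1/d}$, and so $y\ge(37d)^{-d}$. This bound also holds if $y>1$. With (2), it proves the theorem for $d\ge2$.

**One dimension.** For $d=1$, take $G=N$ and $\xi=1$. Then $Z$ determines $w$, and (3) gives $\gamma\ge\Pr[w=w']\ge N^{-a}=\kappa^a$.

**Halfspaces.** Take $q=2$ and $a=H_2(\alpha)$, and add $1/2$ to the offset feature of $x_j$. The label of $x_j$ is then $z_j$. Fano's inequality and concavity give $H(Z\mid\xi,h)\le\sum_jH_2(\alpha_j)\le a\log N$. The rest of the proof is unchanged. ∎

### A.5 Proof of Corollary 8

Suppose $\mathcal C$ is learnable. Choose $k$ and $\eta=\zeta$ with $1/(k+1)+2\eta\le\alpha$. For each $L$, Lemmas 3 and 4 give
$$\Gamma_{\mathcal C}(\alpha,\beta,\kappa)\le\frac{1+\ln L}L+2M(\theta)^k\kappa .$$
Here $M(\theta)$ is finite and does not depend on $\kappa$. Let $\kappa\to0$ and then $L\to\infty$.

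Conversely, suppose that arbitrarily large sets are shattered with some margin $s$. Take such a set of size $m$. By the Gilbert–Varshamov bound there is a code in $\{\pm1\}^m$ with distance at least $m/4$ and at least $e^{m/8}$ words. Let $T$ be a uniform codeword, let $C$ realize it, and let $X$ be uniform on the shattered set.

Consider a $(1/16,s/2)$-accurate release. By Markov's inequality, with probability at least $1/2$ fewer than $m/8$ of the signs of $h(x_i)-y_i$ are wrong. Nearest-codeword decoding then recovers $T$. Hence $\Gamma_{\mathcal C}(1/16,s/2,\kappa)\ge1/2$ for all $\kappa>0$. ∎

### A.6 Proof of Theorem 9

**Part 1.** Put
$$L=\left\lfloor\frac{\alpha\,\kappa^{-1/\ell}}{2\ln(e/\kappa)}\right\rfloor .$$
If $L=0$, the claimed bound exceeds $1$ and we release $C$. Otherwise put $\eta=\alpha/L$.

Starting from $\operatorname{supp}\Pi$, split sets recursively. A set $B$ becomes a leaf, of the first type that applies, if:

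- (a) $\Pi(B)\le\kappa$;
- (b) $\mathrm{Ldim}(B)\le1$;
- (c) some binary $f$ satisfies $\Pr[C(x)\ne f(x)\mid C\in B]\le\eta$ for every $x$.

If none applies, then at some input both labels have conditional probability greater than $\eta$. Split $B$ by that label, and mark one child of smaller Littlestone dimension.

Each child has at most $1-\eta$ times the mass of its parent, so the depth is at most $\Delta=\lceil\ln(1/\kappa)/\eta\rceil$. By (b), a path takes at most $\ell-1$ marked steps. The positions of these steps determine the leaf. Since $\Delta+1\le(2L/\alpha)\ln(e/\kappa)\le\kappa^{-1/\ell}$, the number of leaves is at most
$$(\Delta+1)^{\ell-1}\le\kappa^{1/\ell-1}.$$

For a binary $f$ and a collection $F$ of models, let $h_{f,F}$ differ from $f$ exactly at the inputs where some member of $F$ does. If $c\in F$, then $h_{f,F}(x)\ne c(x)$ only when another member of $F$ differs from $f$ at $x$.

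The release depends on the type of the leaf $B$ that contains $C$. In each case we bound the probability that the attack succeeds and $C\in B$.

- *Type (a).* Release $C$. The probability is at most $\Pi(B)\le\kappa$.

- *Type (b).* At each input, one of the two labels is taken by at most one member of $B$, since otherwise $\mathrm{Ldim}(B)\ge2$. Let $f$ take the other label. Let $F_0$ contain each member of $B$ independently with probability $\alpha$, and release $h_{f,F}$ with $F=F_0\cup\{C\}$. The error probability at each input is at most $\alpha$. For every $c$, the law of $F_0\cup\{c\}$ is at most $1/\alpha$ times the law of $F_0$. Since $F_0$ is independent of $(T,V)$, the probability is at most $\kappa/\alpha$.

- *Type (c).* Release $h_{f,F}$, where $F$ is a decoy list of length $L$. The error probability at each input is at most $L\eta=\alpha$, and Lemma 3 bounds the attack.

Summing over the leaves, the inversion probability is at most
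$$\Lambda\frac{1+\ln L}L+\kappa^{1/\ell-1}\cdot\frac{2\kappa}\alpha\ \le\ \frac{4\Lambda}\alpha\,\kappa^{1/\ell}\ln^2\frac e\kappa+\frac2\alpha\,\kappa^{1/\ell},$$
which gives the claim.

**Part 2.** The domain is the disjoint union of the planes $\mathbb F_p^2$ over primes $p>16\ell$. A model is the indicator of the graph of a polynomial of degree less than $\ell$ in one plane. Any $\ell$ positive examples determine the model. Predicting $0$ on unseen inputs until then makes at most $\ell$ mistakes, so the Littlestone dimension is at most $\ell$.

Fix $p$. Let $C$ be uniform among the $p^\ell$ models on that plane, and let $T=C$. Let $X$ be uniform on the graph with probability $1/2$, and uniform on the plane otherwise.

Say that $h$ *fits* $c$ if its error in the world of $c$ is at most $2\alpha$. A release of error at most $\alpha$ fits $C$ with probability at least $1/2$. If $h$ fits $c$, then $h=1$ on at least $p/2$ points of the graph of $c$. Moreover, the number of points of the plane where $h=1$ is at most
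$$p+4\alpha p^2<\frac{p^2}{8\ell}.$$

Suppose $h$ fits $m=\lceil p/(2\ell)\rceil$ models. Two graphs share fewer than $\ell$ points, so $h=1$ on at least
$$\frac{mp}2-\binom m2\ell\ \ge\ \frac{mp}4\ \ge\ \frac{p^2}{8\ell}$$
points, a contradiction. Hence $h$ fits fewer than $p$ models. Guessing one of them at random succeeds with probability at least $1/(2p)=\kappa^{1/\ell}/2$. So the retention is at most $1/\ell$, and Part 1 gives equality.

**Part 3.** Take a mistake tree of depth $m$. Let $T\in\{0,1\}^m$ be a uniform path, let $C$ agree with it, and let $X$ be the input at a uniformly random depth on the path. Then $\kappa=2^{-m}$.

The $j$-th input is determined by $T_1,\dots,T_{j-1}$ and has label $T_j$. The chain rule, Fano's inequality and concavity give $H(T\mid h)\le mH_2(\alpha)$. The posterior mode is correct with probability at least $2^{-H(T\mid h)}\ge\kappa^{H_2(\alpha)}$. Let $m\to\infty$. ∎

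### A.7 Proof of Theorem 10

**Part 1.** Take an $\varepsilon$-DP learner with sample size $n$ and expected error at most $\alpha$. Run it on $n$ independent inputs from $\mu_C$, labeled by $C$. The resulting release has error at most $\alpha$.

Let $P_0$ be the learner's output law on one fixed training set. Changing the $n$ records one at a time shows that its output law on any training set is at most $e^{\varepsilon n}P_0$. A draw from $P_0$ is independent of $(T,V)$. So the inversion probability is at most $e^{\varepsilon n}$ times the baseline.

**Part 2.** Consider worlds $(c,\mathcal D)$ with $\mathcal D$ finitely supported. Say that a binary $h$ *fits* a world if its error there is at most $1/5$. We claim that for each $\eta>0$ there is a prior under which every fixed $h$ fits with probability less than $\eta$.

Suppose this fails for some $\eta$. For any finite set of worlds, the finite minimax theorem then gives a distribution over functions that fits each of them with probability at least $\eta$. Fitting a given world depends on finitely many values of $h$. Each such constraint is therefore closed in the weakly compact space of probability measures on $\{0,1\}^{\mathcal X}$, and one distribution satisfies all of them.

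A set of $\lceil2/\eta\rceil$ independent draws from this distribution contains a fit for any given world with probability at least $1-e^{-2}>3/4$. Every distribution on a countable domain is within total variation distance $1/20$ of a finitely supported one. By Theorem 2, $\mathcal C$ is learnable with pure DP. This contradiction proves the claim.

Now put $L=\lceil1/\kappa\rceil$, and take the prior given by the claim for $\eta=1/(4L)$. Let $T$ be uniform on $\{1,\dots,L\}$. Let $V$ list $L$ worlds, with the true world in position $T$ and independent draws from the prior elsewhere. Then $V$ is independent of $T$, so the baseline is $1/L\le\kappa$.

A release of error at most $1/20$ fits the true world with probability at least $3/4$. It is independent of the other listed worlds, so it fits any of them with probability at most $L\eta=1/4$ in total. Guessing the first listed world that it fits succeeds with probability at least $1/2$. ∎

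### A.8 Proof of Proposition 11

Put $\rho=1/(2kd+1)$, $K=30k^2/(\eta^2\beta)$, $L=\lfloor\kappa^{-\rho}/K\rfloor$ and $r=\lceil\eta^{-1}\ln(e/\kappa)\rceil$. If $L=0$ or $C\notin\operatorname{supp}\Pi$, output $C$.

Otherwise draw $r$ independent outputs $h_1,\dots,h_r$ of Algorithm 1 with $\zeta=\eta/L$. Draw $\lceil\ln(r/\delta)/(2\eta^2)\rceil$ fresh validation inputs. Output the first $h_j$ that differs from $C$ by more than $\beta$ on at most a $\frac1{k+1}+3\eta$ fraction of them. If there is none, output $C$. Part 1 follows from Hoeffding's inequality and a union bound over the $r$ candidates.

For Part 2, each cover has at most $(KL^2)^d\le(KL)^{2d}$ elements. As in Section A.3, each $h_j$ has inversion probability at most $\gamma=3K\Lambda\kappa^\rho\ln(e/\kappa)$.

Under the prior, the expected fraction of validation inputs in $E_C$ is at most $\eta/L$. So this fraction is at most $\eta$ except with probability $1/L$. In that case, Lemma 4 bounds the expected validation error of each candidate by $\frac1{k+1}+2\eta$. By Markov's inequality, each candidate passes with probability at least $\eta$, independently given $C$ and the validation inputs. Hence the probability that none passes is at most $1/L+(1-\eta)^r\le1/L+\kappa$.

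An attack succeeds on the output only if no candidate passes or it succeeds on one of $h_1,\dots,h_r$. Its success probability is therefore at most $r\gamma+1/L+\kappa$, which is the stated bound. ∎
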